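# A Cube-Root Law for Coalitions in the Quantum Volunteer's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum volunteer's dilemma of Koh, Kumar and Goh has Pareto optimal Nash equilibria in which all $n$ players share the cost of a public good. We ask how many players must conspire to overturn an equilibrium of this game. We keep its two-parameter strategy sets, and we require a coalition to make every member strictly better off without side payments or shared randomness. Among profiles that give all players the same payoff, we prove that the largest possible size of a smallest such coalition is
$$\left\lceil \tfrac34(\pi^2n)^{1/3}+o(1)\right\rceil .$$
Explicit symmetric, Pareto optimal equilibria achieve this formula. In the classical game, the corresponding number is two. The formula remains valid among all profiles in which every player earns at least $n^{-K}$ less than a free rider, for any fixed $K\ge1$. Some such restriction is necessary: we construct an equilibrium with one free rider that withstands coalitions of linear size. We also show that if all players apply the phase $k\pi/n$ for a random integer $k$, the smallest successful coalition typically has size of order $n^{1/5}$.

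## 1 Introduction

In Diekmann's volunteer's dilemma [1], a group obtains a benefit provided that somebody pays for it. In the version of Weesie and Franzen [2], those who volunteer divide the cost equally. Neither its pure equilibria nor its symmetric equilibrium is satisfactory. The former put the whole cost on one player, and the latter often produces no volunteer.

Koh, Kumar and Goh [3] quantized this game in the framework of Eisert, Wilkens and Lewenstein [4]. They found two families of equilibria in which everybody volunteers. In the first, each player applies a phase gate of angle $\pi/n$, which is an equilibrium for $n\le9$. In the second, the angle is $\pi/2$ and $n$ is even. Both rest on a threat built into the measurement: a player who tries to abstain removes her phase from the total, and thereby risks becoming the only volunteer.

Cost sharing weakens this threat against groups. Players who abstain together also share the punishment, and their accomplices can supply the missing phase. In this study, we ask how large a conspiracy the quantum game can deter. We call the size of the smallest coalition that can strictly improve all its members' payoffs the *blocking number* of a profile. Throughout, coalitions choose from the two-parameter strategy sets of [3], without side payments or shared randomness.

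For $n\ge3$, the equilibria of [3] turn out to have blocking number at most three. Other equilibria of the same game are far more stable, and we prove three main results about them.

First, we determine the largest blocking number among profiles with equal payoffs. It is $\lceil\mu_n+o(1)\rceil$, where
$$\mu_n=\tfrac34(\pi^2n)^{1/3},$$
and it is exactly $\lceil\mu_n\rceil$ for a set of $n$ of density one. The lower bound comes from symmetric, Pareto optimal equilibria. The upper bound covers every profile, symmetric or not, in which each player earns at least $n^{-K}$ less than a free rider, with $K$ fixed.

Second, this stability requires a carefully chosen phase. A typical common phase $k\pi/n$ gives a blocking number of order $n^{1/5}$.

Third, the restriction on payoffs cannot be dropped. One free rider is enough to make a linear blocking number possible.

Section 2 defines blocking numbers and treats the classical game. Section 3 analyzes the quantum game, beginning with profiles in which everybody volunteers and then passing to general profiles. Section 4 discusses the scope of the results and some open questions.

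### 1.1 Related work

Stability against coalitions goes back to Aumann [5]. The blocking number expresses the notion of an $m$-strong equilibrium used by Andelman, Feldman and Mansour [6]. A similar measure has recently been studied for mean-field games [7].

Hebdon and Koh [8] determined how much entanglement the two equilibria of [3] require, and Díaz Agreda et al. [9] implemented the game on quantum hardware. These works concern equilibria against unilateral deviations. Our starting point is the outcome distribution computed in [3].

Benjamin and Hayden [10] introduced multiplayer quantum games and observed that entanglement can play the role of a contract. Flitney and Hollenberg [11] used the phase $\pi/n$ in a multiplayer prisoner's dilemma. Both they and Benjamin and Hayden [12] stress that two-parameter equilibria depend on the chosen strategy set, and this applies to our results too.

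Coalitions were studied by Iqbal and Toor [13] in a three-player quantum game. Flitney and Greentree [14] studied them in the minority game, where the coalition has its own entangled state or communication channel. We know of no earlier bounds on coalition size for the quantum volunteer's dilemma.

## 2 Preliminaries

### 2.1 Game-theoretic concepts

Consider a game in strategic form with player set $[n]=\{1,\dots,n\}$.

**Definition 1 (Blocking number).** A nonempty coalition $C\subseteq[n]$ *blocks* a profile $s$ if some profile that agrees with $s$ outside $C$ gives every member of $C$ a strictly larger payoff. The *blocking number* $\beta(s)$ is the least size of a blocking coalition, or $\infty$ if there is none.

Thus $s$ is a Nash equilibrium exactly when $\beta(s)\ge2$, and an $m$-strong equilibrium exactly when $\beta(s)>m$. A profile is *Pareto optimal* if no other profile helps some player while harming nobody.

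We write $[E]$ for the indicator of a statement $E$, and $\|x\|$ for the distance from $x$ to $\pi\mathbb Z$.

### 2.2 Coalitions in the classical volunteer's dilemma

We use the payoffs of [3]. Let $S$ be the set of volunteers. If $S$ is empty, everybody receives $0$. Otherwise, the members of $S$ receive $2-1/|S|$ and the others receive $2$.

The *loss* $L_j$ of player $j$ is $2$ minus her expected payoff, and she is a *free rider* if $L_j=0$. For any distribution $P$ of the set $S$,
$$\sum_{j=1}^nL_j=1+(2n-1)P(\emptyset). \tag{1}$$
Hence every profile with $P(\emptyset)=0$ is Pareto optimal. Also, if all payoffs are equal, then every loss is at least $1/n$.

In the classical game with mixed strategies, the players volunteer independently with probabilities $\alpha_1,\dots,\alpha_n$.

**Proposition 2.** *In the classical game with mixed strategies and $n\ge2$, every profile without a free rider has blocking number at most two.*

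*Proof.* We may assume that the profile is a Nash equilibrium. No player volunteers surely, since the others could then obtain loss zero. A player facing only sure abstainers would volunteer surely. Hence there are two players $i,j$ with $\alpha_i,\alpha_j\in(0,1)$.

Indifference gives $\partial L_i/\partial\alpha_i=0$. Also $\partial L_i/\partial\alpha_j<0$, because an extra volunteer never harms $i$, and helps her when nobody else volunteers. The same holds with $i$ and $j$ exchanged. Raising $\alpha_i$ and $\alpha_j$ by the same small amount therefore helps both players. ∎

## 3 Coalitions in the quantum volunteer's dilemma

### 3.1 Game setup

Player $j$ chooses $(\theta_j,\phi_j)\in\Theta=[0,4\pi)\times[0,2\pi)$, with the phase $\phi_j$ read modulo $2\pi$. The state
$$J^\dagger\bigotimes_{j=1}^n\begin{pmatrix}\mathrm e^{\mathrm i\phi_j}\cos\frac{\theta_j}2&\sin\frac{\theta_j}2\\-\sin\frac{\theta_j}2&\mathrm e^{-\mathrm i\phi_j}\cos\frac{\theta_j}2\end{pmatrix}J\,|0\rangle^{\otimes n},\qquad J=\frac{I-\mathrm iY^{\otimes n}}{\sqrt2},$$
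is measured in the computational basis, where $Y$ is the Pauli matrix. The players whose bit is $0$ volunteer.

### 3.2 A coin model for the payoffs

Put $q_j=\sin^2(\theta_j/2)$ and $p_j=1-q_j$. For $S\subseteq[n]$, let
$$\phi(S)=\sum_{j\in S}\phi_j,\qquad w(S)=\prod_{j\in S}p_j\prod_{j\notin S}q_j .$$

**Lemma 3 (Koh, Kumar and Goh [3, Lemma 7]).** *The probability that the set of volunteers is $S$ equals*
$$P(S)=w(S)\cos^2\phi(S)+w(S^c)\sin^2\phi(S^c)+R(S).$$
*Here $R(S)=0$ for odd $n$, and for even $n$,*
$$R(S)=-(-1)^{n/2+|S|}\,2^{1-n}\cos\phi(S)\sin\phi(S^c)\prod_j\sin\theta_j .$$

Omitting $R$ gives a distribution that we call the *coin model*. Each player independently *flips* with probability $q_j$ and otherwise *stays*. Let $F$ be the set of flippers, and put
$$f=|F|,\qquad \sigma=\sin^2\phi(F^c).$$
With probability $\sigma$ the flippers volunteer, and otherwise the stayers do. The coin model is exact as soon as one player has $q_j\in\{0,1\}$. It is unchanged if all phases are negated.

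Given $F$, the losses of a stayer and of a flipper are, respectively,
$$u=\frac{1-\sigma}{n-f}+2\sigma[f=0],\qquad v=\frac\sigma f+2(1-\sigma)[f=n].$$
We set $u=0$ if $f=n$ and $v=0$ if $f=0$, so that always $u,v\in[0,2]$. With $G=n\sigma-f$, we have
$$nu-1=-\frac G{n-f},\qquad nv-1=\frac Gf\qquad(0<f<n). \tag{2}$$

### 3.3 Blocking a unanimous profile

Call a profile *unanimous* if all $\theta_j=0$ and $\phi([n])\in\pi\mathbb Z$. Everybody then volunteers, every loss is $1/n$, and the profile is Pareto optimal. For an integer $k$, let $Q_k^n$ be the unanimous profile in which everybody plays $(0,k\pi/n)$. The profiles of [3] are $Q^n=Q_1^n$ and, for even $n$, $A^n=Q_{n/2}^n$.

The next two lemmas compare a coalition's total phase with two thresholds. Put $\gamma_a=\arcsin\sqrt{a/n}$ and $\kappa=4/\sqrt{27}$, and define
$$H^-(m)=\max_{0\le a<m}\big\{(m-a-1)\gamma_a+(m-a)\gamma_{a+1}\big\},$$
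$$H^+(m)=\sqrt{\frac{\kappa^2m^3+m}{n-2}}+\frac{2m^3}{(n-2)^{3/2}},$$
where $a$ ranges over integers.

**Lemma 4.** *In a unanimous profile, a coalition $C$ of size $m<n$ blocks if $\|\phi(C)\|<H^-(m)$.*

*Proof.* The coin model is exact for every deviation by $C$. Put $\eta=\|\phi(C)\|$. After negating all phases if necessary, the outsiders' phases sum to $-\eta$ modulo $\pi$. Let $a$ attain the maximum in $H^-(m)$, and put $b=m-a$.

Let $a$ members flip surely. The other $b$ members, whom we call *carriers*, flip with a small probability $r$ and use the phase
$$\psi=(\eta+\delta)/b,$$
where $\delta$ is chosen below. When $z$ carriers flip, $G$ equals
$$G_z=n\sin^2(\delta-z\psi)-a-z.$$
At $\delta=\gamma_a$, the hypothesis gives
$$-\gamma_{a+1}<\delta-\psi=\frac{(b-1)\gamma_a-\eta}{b}<\gamma_{a+1}.$$
For this value of $\delta$ we therefore have $G_1=-(a+1)g$ with $g>0$.

Now fix a constant $t$ and take $\delta=\arcsin\sqrt{a(1+tr)/n}$. As $r\to0$, we have $G_0=atr$ and $G_1=-(a+1)g+o(1)$. By (2), a sure flipper has
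$$nL-1=r\,(t-bg+o(1)),$$
and a carrier has
$$nL-1=r\left(-\frac{at}{n-a}+\frac{(b-1)(a+1)g}{n-a-1}-g+o(1)\right).$$
These three terms correspond to no carrier flipping, one other carrier flipping, and this carrier flipping. The formula also holds for $a=0$, because then $\sigma=0$ when nobody flips.

At $t=bg$, the three terms sum to
$$-\frac{g\,n(n-m)}{(n-a)(n-a-1)}<0.$$
Taking $t$ slightly below $bg$, and then $r$ small, gives every member a loss below $1/n$. ∎

The choice $a=\lfloor m/3\rfloor$, $b=m-a$ gives
$$\sqrt n\,H^-(m)\ge(b-1)\sqrt a+b\sqrt{a+1}=\kappa m^{3/2}+O(m^{-1/2}). \tag{3}$$
Indeed, with $x=a+\frac12$, the middle expression is $2(m-x)\sqrt x+O(m^{-1/2})$. The function $2(m-x)\sqrt x$ has its maximum $\kappa m^{3/2}$ at $x=m/3$, and its second derivative nearby is $O(m^{-1/2})$.

We next show that, for large $m$ in the range relevant to us, no deviation does appreciably better.

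**Lemma 5.** *Let $n\ge3$. If a coalition $C$ of size $m\le n/2$ blocks a unanimous profile, then $\|\phi(C)\|<H^+(m)$.*

*Proof.* Consider the coin model after a successful deviation, so that $F\subseteq C$. Put $D(F)=G(F)/(n-f)$, and note that $D(\emptyset)\ge0$. For $j\in C$, the formulas for $u$ and $v$ give
$$0>nL_j-1=-\mathbb ED+n\,\mathbb E\frac{[j\in F]D}{f}+2n\,\mathbb E\big([F=\emptyset]D\big), \tag{4}$$
where the middle integrand is zero for $F=\emptyset$. The sum of the right-hand sides over $j\in C$ is at least $(n-m)\mathbb ED$. Hence $\mathbb ED<0$, and so the middle term of (4) is negative for every $j\in C$.

The set $F\cup\{j\}$ is independent of the coin of $j$. It follows that $D(F\cup\{j\})/|F\cup\{j\}|$ has negative expectation, and that its product with $[j\notin F]$ has nonpositive expectation. By averaging, some set $F\subseteq C$ satisfies
$$2D(F)+\sum_{j\in C\setminus F}\frac{D(F\cup\{j\})}{f+1}<0. \tag{5}$$

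Fix this set. Write $b=m-f$, $\sigma_0=\sigma(F)$ and $\sigma_j=\sigma(F\cup\{j\})$. The sums below run over $j\in C\setminus F$. Multiply (5) by $n-f$, and use $1\le\frac{n-f}{n-f-1}\le1+\frac2n$ when $b\ge1$. Since $2f+b=2m-b$, this gives
$$2\sigma_0+\sum_j\frac{\sigma_j}{f+1}<\frac{2m-b}{n-2}. \tag{6}$$

Let $\Phi(T)$ be the total phase, after the deviation, of the players outside $T$. Then
$$\Phi(C)=(1-b)\Phi(F)+\sum_j\Phi(F\cup\{j\}).$$
The outsiders have not moved, so $\|\Phi(C)\|$ equals the original value $\eta=\|\phi(C)\|$. Therefore
$$\eta\le|b-1|\arcsin\sqrt{\sigma_0}+\sum_j\arcsin\sqrt{\sigma_j}.$$

We now apply $\arcsin y\le y+\frac23y^3$, valid on $[0,1]$. For the linear terms, Cauchy–Schwarz and (6) give
$$\begin{aligned}
\Big(|b-1|\sqrt{\sigma_0}+\sum_j\sqrt{\sigma_j}\Big)^2
&\le\Big(\frac{(b-1)^2}2+b(f+1)\Big)\frac{2m-b}{n-2}\\
&=\frac{b(2m-b)^2+(2m-b)}{2(n-2)}\le\frac{\kappa^2m^3+m}{n-2},
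\end{aligned}$$
because $b(2m-b)^2\le\frac{32}{27}m^3$ for $0\le b\le m$.

For the cubic terms, (6) gives $|b-1|\sigma_0+\sum_j\sigma_j<2m^2/(n-2)$. Their total is thus at most
$$\frac23\Big(\frac{2m^2}{n-2}\Big)^{3/2}<\frac{2m^3}{(n-2)^{3/2}}.$$
Adding the two bounds proves the lemma. ∎

For $m=1$, Lemma 4 recovers the failure of $Q^n$ for $n\ge10$ found in [3]. Slightly larger coalitions overturn the equilibria of that paper whenever $n\ge3$.

**Corollary 6.** *We have $\beta(A^n)\le2$ for even $n\ge4$, and $\beta(Q^n)\le3$ for $3\le n\le9$.*

*Proof.* In $A^n$, every pair has $\|\phi(C)\|=0$. In $Q^3$, every pair has $\|\phi(C)\|=\pi/3<2\gamma_1\le H^-(2)$.

For $4\le n\le9$, use $H^-(3)\ge\gamma_1+2\gamma_2$. If $n\le6$, this exceeds $1.65>\pi/2$. If $n\ge7$, it exceeds $(1+2\sqrt2)/\sqrt n>3\pi/n$. Lemma 4 applies in each case. ∎

### 3.4 Symmetric equilibria that resist large coalitions

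The quantity $\|\phi(C)\|$ never exceeds $\pi/2$, and $\mu_n$ is the solution of
$$\kappa\mu_n^{3/2}=\frac\pi2\sqrt n. \tag{7}$$
This suggests choosing a common phase that adds up to $\pi/2$ over about $\mu_n$ players.

**Theorem 7.** *Fix $\varepsilon>0$. Let $M=\lceil\mu_n-\varepsilon\rceil-1$ and $k=\lfloor n/(2M)\rfloor$. For all sufficiently large $n$, the profile $Q_k^n$ is a symmetric, Pareto optimal Nash equilibrium with*
$$\beta(Q_k^n)\ge\lceil\mu_n-\varepsilon\rceil.$$

*Proof.* A coalition of size $m\le M$ has $\|\phi(C)\|=mk\pi/n$. The ratio $H^+(m)/m$ increases on the positive integers, because $\kappa^2m+1/m$ does. By Lemma 5, it is therefore enough to show that $H^+(M)\le Mk\pi/n$. By (7),
$$H^+(M)=\frac\pi2\Big(\frac M{\mu_n}\Big)^{3/2}+O(n^{-1/2})\le\frac\pi2-\frac{\pi\varepsilon}{2\mu_n}+O(n^{-1/2}).$$
On the other hand, $Mk\pi/n\ge\pi/2-O(n^{-2/3})$. Since $1/\mu_n$ has order $n^{-1/3}$, the inequality holds for large $n$. ∎

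The lemmas can also give exact values. For $n=10^6$,
$$H^+(160)<1.567<\frac\pi2<1.572<H^-(161),$$
where the last bound uses $a=53$. Thus, if a million players all choose $(0,\pi/320)$, the blocking number is exactly $161$, and no unanimous profile does better.

Most common phases give a different exponent.

**Theorem 8.** *Let $k$ be uniform on $\{0,\dots,n-1\}$. For every $t>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\beta(Q_k^n)\le tn^{1/5}\big)\le\frac{t^{5/2}}5,\qquad
\limsup_{n\to\infty}\mathbb P\big(\beta(Q_k^n)>tn^{1/5}\big)\le\frac{12}{t^{5/2}}.$$

*Proof.* Put $\varphi=k\pi/n$ and $M=\lfloor tn^{1/5}\rfloor$. The residue of $mk$ modulo $n$ is uniform on the multiples of $\gcd(m,n)$, so
$$\mathbb P(\|m\varphi\|\le x)\le\frac{2x}\pi+\frac mn. \tag{8}$$
By Lemma 5,
$$\mathbb P(\beta\le M)\le\sum_{m\le M}\Big(\frac{2H^+(m)}\pi+\frac mn\Big)\longrightarrow\frac{4\kappa}{5\pi}t^{5/2}<\frac{t^{5/2}}5.$$

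For the second bound, Dirichlet's approximation theorem gives an integer $1\le d\le M$ with $\|d\varphi\|\le\pi/M$. Choose a multiple $m$ of $d$ in $(M/2,M]$. If $\beta>M$, then Lemma 4 gives
$$H^-(m)\le\|m\varphi\|\le\frac{\pi m}{dM}.$$
By (3), this forces $d\le(1+o(1))\pi\sqrt{2n}/(\kappa M^{3/2})$. Summing (8) over these $d$, with $x=\pi/M$, gives
$$\mathbb P(\beta>M)\le\frac{2\sqrt2\,\pi}{\kappa}\,t^{-5/2}+o(1),$$
and the constant is less than $12$. ∎

### 3.5 The cube-root law

We now turn to general profiles. For fixed $K\ge1$, let
$$\mathcal S_K=\{s\in\Theta^n: L_j(s)\ge n^{-K}\text{ for all }j\}.$$
By (1), this set contains every profile with equal payoffs, and hence every symmetric profile.

In this subsection, $n$ is large and $\ell=\lceil\log^2n\rceil$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. All estimates are uniform in the profile, and all expectations refer to the coin model. We first show that stability against pairs already makes a profile in $\mathcal S_K$ resemble a unanimous one.

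**Lemma 9.** *Let $s\in\mathcal S_K$ satisfy $\beta(s)\ge3$, and put $\lambda=\sum_jq_j$. For all sufficiently large $n$:*

a) $\lambda\le(2K+5)\log n$, *and $\mathbb P(f>\ell)$ is negligible;*

b) $n\,\mathbb E\sigma\le\lambda+O(\ell^2/n)$;

c) *every player with $q_j\le\ell/n$ has $nL_j-1\ge-O(\ell^2/n^2)$.*

*Proof.* Let $U_j$ and $V_j$ be the losses of player $j$ after she switches to $(0,\phi_j)$ and $(\pi,\phi_j)$, respectively. The coin model computes both exactly, and both are at least $L_j$. Her loss at $s$ in the coin model is $\tilde L_j=p_jU_j+q_jV_j$. Applying (1) to the game and to the coin model gives
$$\sum_j\big(p_j(U_j-L_j)+q_j(V_j-L_j)\big)=-(2n-1)R(\emptyset)\le n2^{2-n}. \tag{9}$$
All terms on the left are nonnegative, so each is negligible.

a) Suppose that $\lambda>(2K+5)\log n$. Then any given $n-2$ players all stay with probability at most $\mathrm e^2n^{-2K-5}$. Call player $j$ *undecided* if $\min(p_j,q_j)\ge n^{-K-2}$.

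*Case 1: at most one player is undecided.* Choose $i$ so that no other player is undecided. With probability at least $1-n^{-K-1}$, all the other coins take their likelier values. This configuration must contain a flipper. Player $i$ can stay and choose her phase so that $\sigma=1$ in this configuration. Her loss is then at most $2n^{-K-1}<L_i$, a contradiction.

*Case 2: two players $i,j$ are undecided.* Among the other players, let $N$ be the number of stayers and $\Phi$ their total phase. Put
$$h=\min_x\mathbb E\frac{\cos^2(\Phi+x)}{N+2}.$$
Condition on the coin of $j$, and use $\frac1{N+1}\ge\frac{1+1/n}{N+2}$. This gives
$$U_i\ge(1+q_j/n)h\ge(1+n^{-K-3})h.$$
Since $p_i\ge n^{-K-2}$, equation (9) shows that $U_i-L_i$ is negligible. As $L_i\ge n^{-K}$, we obtain
$$h\le L_i-\tfrac12n^{-2K-3}.$$
The same holds for $j$. If both players stay and their phases sum to the minimizing $x$, each loses at most $h+2\mathrm e^2n^{-2K-5}$. The pair therefore blocks, again a contradiction.

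This proves the bound on $\lambda$. The tail bound follows from $\mathbb P(f\ge\ell)\le\lambda^\ell/\ell!$.

b) Any player can stay and make the sum of all $n$ phases a multiple of $\pi$. She then loses at most $1/(n-\ell)$ plus a negligible amount. Hence
$$L_j\le\frac1n+O(\ell/n^2)\quad\text{for all }j.$$
By (9),
$$\mathbb E(\sigma[f>0])\le\mathbb E(fv)=\sum_jq_jV_j\le\frac\lambda n+O(\ell^2/n^2). \tag{10}$$
Also, $\mathbb E(\sigma[f=0])$ is at most the coin-model probability that nobody volunteers. By (1) and (9), that probability is
$$\frac{\sum_j\tilde L_j-1}{2n-1}=O(\ell/n^2).$$
Adding the two bounds proves b).

c) By a) and b), up to negligible terms,
$$\mathbb E(fu)\ge\frac{\mathbb E(f(1-\sigma))}n\ge\frac{\lambda-\ell\,\mathbb E\sigma}n\ge\frac\lambda n-O(\ell^2/n^2).$$
Combine this with (10) and with $\mathbb E((n-f)u+fv)=\sum_j\tilde L_j\ge1$. We obtain
$$n\,\mathbb Eu\ge1-O(\ell^2/n^2).$$
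If $q_j\le\ell/n$, then, again up to negligible terms,
$$p_jU_j=\mathbb Eu-\mathbb E(u[j\in F])\ge\mathbb Eu-\frac{q_j}{n-\ell}\ge\frac{p_j}n-O(\ell^2/n^3).$$
Since $p_j\ge\frac12$, equation (9) now gives c). ∎

We can now prove the main theorem, by making the deviation of Lemma 4 tolerate the outsiders' randomness.

**Theorem 10 (Cube-root law).** *Fix $K\ge1$ and $\varepsilon>0$. For all sufficiently large $n$,*
$$\lceil\mu_n-\varepsilon\rceil\le\max_{s\in\mathcal S_K}\beta(s)\le\lceil\mu_n+\varepsilon\rceil .$$
*Consequently, the maximum is $\lceil\mu_n+o(1)\rceil$, and it equals $\lceil\mu_n\rceil$ for a set of $n$ of density one. The same statements hold for the maximum over profiles with equal payoffs, and for the maximum over symmetric, Pareto optimal Nash equilibria.*

*Proof.* Theorem 7 gives the lower bound for all three classes. The density statement follows from the two bounds, because $cn^{1/3}$ is uniformly distributed modulo one for every $c\ne0$ [15, Chapter 1]. It remains to prove the upper bound for $s\in\mathcal S_K$. We may assume that $\varepsilon<1$ and $\beta(s)\ge3$.

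Put
$$m=\lceil\mu_n+\varepsilon\rceil,\qquad a=\lfloor m/3\rfloor,\qquad b=m-a,$$
so that $n$ has order $m^3$. By Lemma 9a, only $o(n)$ players have $q_j>\ell/n$. Let $C$ consist of any $m$ of the remaining players. We show that $C$ blocks.

*Step 1: the deviation.* Let $f_0$ be the number of outsiders who flip, and $\Phi$ the total phase of the outsiders who stay. Choose $\eta\in[-\pi/2,\pi/2]$ to minimize
$$\nu=\mathbb E\sin^2(\Phi+\eta).$$
By the sign symmetry of the coin model, we may take $\eta\ge0$. Put $X=\Phi+\eta$. Minimality gives $\mathbb E\sin2X=0$, so the identity
$$\sin^2(X+x)=\sin^2x+\cos2x\,\sin^2X+\tfrac12\sin2x\,\sin2X \tag{11}$$
yields
$$\mathbb E\sin^2(X+x)=\nu+(1-2\nu)\sin^2x. \tag{12}$$

Conditioning on the members' coins at $s$ shows that $\nu\le\mathbb E\sigma$. Also $\lambda-m\ell/n\le\mathbb Ef_0\le\lambda$. By Lemma 9, we have $n\nu=O(\log n)$, and the number $a'=a+\mathbb Ef_0-n\nu$ satisfies
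$$a-o(1)\le a'\le a+O(\log n).$$

Define $\delta\in(0,\pi/2)$, $\psi$ and $r$ by
$$n(1-2\nu)\sin^2\delta=a'-m^{-1/4},\qquad\psi=\frac{\eta+\delta}b,\qquad r=m^{-17/8}.$$
Both $\delta$ and $\psi$ are $O(1/m)$. Let $a$ members flip surely, and let $b$ carriers use the phase $\psi$ and flip with probability $r$. The coin model is exact after this deviation.

When $z$ carriers flip, $G$ is the random variable
$$G_z=n\sin^2(X+\delta-z\psi)-a-z-f_0 .$$
By (12), its mean is
$$g_z=n(1-2\nu)\sin^2(\delta-z\psi)-a'-z.$$
In particular, $g_0=-m^{-1/4}$.

*Step 2: we have $g_1\le-\varepsilon/2$.* If $\psi\le\delta$, then $g_1\le g_0-1$. Otherwise, use $\sqrt n\,\delta\ge\sqrt a-o(m^{-1/2})$, together with (7) and (3), to obtain
$$\begin{aligned}
b\sqrt n\,(\psi-\delta)&=\sqrt n\,\eta-(b-1)\sqrt n\,\delta\\
&\le\kappa(m-\varepsilon)^{3/2}-(b-1)\sqrt a+o(\sqrt m)\\
&\le b\sqrt{a+1}-\varepsilon\sqrt m .
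\end{aligned}$$
The last line uses $3\kappa/2>1$. Thus $0<\sqrt n(\psi-\delta)\le\sqrt{a+1}-\varepsilon/\sqrt m$, which implies
$$n(\psi-\delta)^2\le a+1-\varepsilon/\sqrt3 .$$
Since $a'\ge a-o(1)$, the claim follows.

*Step 3: conditional losses.* Let $x_z$ and $y_z$ be the expectations of $nv-1$ and $nu-1$, given that $z$ carriers flip. The event $f_0>\ell$ contributes negligibly to both.

For $z\in\{0,1\}$, identity (11) gives
$$\mathbb E|G_z-g_z|=O\Big(n\nu+\frac{n\sqrt\nu}m+\lambda\Big)=O\big(\sqrt{m\log n}\big).$$
When $f_0\le\ell$, both $a/(a+z+f_0)$ and $n/(n-a-z-f_0)$ are $1+O(\ell/m)$. By (2), each of $ax_z$ and $-ny_z$ therefore differs from $g_z$ by
$$O\Big(\frac\ell m\big(|g_z|+\sqrt{m\log n}\big)\Big).$$
Since $|g_z|\ge m^{-1/4}$, we conclude that
$$x_z=(1+o(1))\frac{g_z}a,\qquad y_z=-(1+o(1))\frac{g_z}n\qquad(z=0,1). \tag{13}$$
For $z\ge2$, cruder bounds suffice. On the event $f_0\le\ell$ we have $v\le\sigma/a$ and $u\le1/(n-m-\ell)$. Together with (12), these give
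$$x_z\le O(z^2),\qquad y_z\le O(m/n). \tag{14}$$

*Step 4: every member gains.* Let $Z\sim\mathrm{Bin}(b,r)$ and $Z'\sim\mathrm{Bin}(b-1,r)$, and note that $br\to0$. By (13) and (14), the new loss $L'$ of a sure flipper satisfies
$$nL'-1=\mathbb Ex_Z\le-(1+o(1))\frac{m^{-1/4}}a+O(m^2r^2)\le-m^{-5/4}.$$
For a carrier,
$$\begin{aligned}
nL'-1&=r\,\mathbb Ex_{Z'+1}+(1-r)\,\mathbb Ey_{Z'}\\
&\le-(1+o(1))\frac{r|g_1|}a+O\Big(mr^2+\frac{m^{-1/4}}n+\frac{m^3r^2}n+\frac{mr|g_1|}n\Big).
\end{aligned}$$
By Step 2, $r|g_1|/a\ge\frac32\varepsilon m^{-25/8}$. The first three error terms are $O(m^{-26/8})$, and the fourth is $o(r|g_1|/a)$. Hence every member has
$$nL'-1\le-\varepsilon m^{-25/8}.$$
Before the deviation, every member had $nL-1\ge-O(\ell^2m^{-6})$, by Lemma 9c. All members are therefore strictly better off. ∎

### 3.6 An equilibrium with a free rider

Theorem 10 does not extend to all of $\Theta^n$. In the next example, one player pays nothing and so can never join a blocking coalition. Her randomization keeps the others in place.

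**Theorem 11.** *Let $n\ge14$. Let player $1$ choose $(\pi/3,\pi/2)$, player $2$ choose $(0,0)$, and everybody else choose $(\pi,0)$. This profile is a Pareto optimal Nash equilibrium whose only free rider is player $1$. Its blocking number exceeds $(n-2)/12$.*

*Proof.* With probability $\frac14$, player $1$ flips and player $2$ volunteers alone. Otherwise, players $3,\dots,n$ volunteer. The profile is thus Pareto optimal, with losses
$$L_1=0,\qquad L_2=\tfrac14,\qquad L_j=d:=\frac3{4(n-2)}\quad(j\ge3).$$

Suppose that a coalition $C$ of size $m\le(n-2)/12$ blocks. Then $1\notin C$ and $md\le\frac1{16}$. Some sure flipper is outside $C$, so the coin model is exact. Give player $2$ weight $\frac12$ and all other players weight $1$. The original weighted loss of $C$ is $md$ if $2\notin C$, and $\frac18+(m-1)d\le\frac3{16}$ if $2\in C$. We obtain a contradiction by showing that it cannot decrease, even conditionally on the members' coins.

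Among players $2,\dots,n$, let $N$ be the number of stayers and $\rho$ the squared sine of their total phase. If $N=0$, nobody volunteers when player $1$ flips, so every member loses at least $\frac12$. If $N\ge1$, each member who flips loses at least $(1-\rho)d$, and each of the $N$ stayers loses
$$\frac{3\rho}{4(N+1)}+\frac{1-\rho}{4N}\ge\frac1N\Big(\frac14+\frac\rho8\Big).$$

*Case 1: some player $j\ge3$ stays.* Such players belong to $C$ and make up at least half of the $N$ stayers. The weighted loss is therefore at least $\frac18$ if $2\notin C$, and at least $\frac3{16}$ if $2\in C$.

*Case 2: player $2$ is the only stayer among $2,\dots,n$.* If $2\notin C$, then $\rho=0$ and the losses are unchanged. If $2\in C$, the weighted loss is at least
$$\frac18+\frac\rho{16}+(m-1)(1-\rho)d\ge\frac18+(m-1)d.$$

The weighted loss never decreases, which gives the contradiction. Taking $m=1$ shows that the profile is a Nash equilibrium. ∎

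## 4 Conclusion

We have shown that the quantum volunteer's dilemma improves on the classical game in stability as well as in payoff. When all players receive the same payoff, two conspirators suffice classically, whereas the best quantum equilibria require $\lceil\frac34(\pi^2n)^{1/3}+o(1)\rceil$. The constant comes from a division of labor within the coalition. One third of its members flip, so that any punishment is widely shared, and the other two thirds carry the missing phase.

These results depend on the strategy set $\Theta$ and on Definition 1. With side payments or a shared coin, any pair can overturn a unanimous profile when $n\ge3$. One member flips while the other takes over her phase, and their total loss falls from $2/n$ to $1/(n-1)$.

It remains open to find the exact blocking threshold between $H^-$ and $H^+$, and the largest blocking number when free riders are allowed. It would also be interesting to see how the cube-root law changes in the partially entangled game of [8].
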